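# Linearization effect in stationary cascades: A Parisi formula without mixing assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the almost sure scaling exponents of the structure functions of a cascade density on $\mathbb R^d$, defined as a product of independent rescaled copies of a stationary positive field. The field is only assumed to have finite moments of all real orders and no periodic component. We show: i) that the exponents solve a variational problem with one entropy constraint for each linear subspace, whose dual is a Parisi formula over flags; ii) that the linearization law of the Random Energy Model holds as soon as the field is weakly mixing along every line, and hence for all ergodic isotropic fields in dimension $d\ge2$; iii) that in general there can be $d$ successive transitions, and that spatial averages can fail at one order and be correct again at higher orders. Under a local regularity condition, the multifractal spectrum follows. When the limit measure is non-degenerate, its increments have the same exponents, in probability, at the orders where its moments are finite.

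*Keywords:* multifractal analysis, linearization effect, stationary cascades, Generalized Random Energy Model, weak mixing.

## 1. Introduction

Multifractal analysis describes a signal or a field through the spatial averages $S(a,q)$ of the $q$-th powers of multiresolution quantities $T(a,x)$, measured at scale $a$ and position $x$. Two families of exponents are attached to these quantities:

$$\langle T(a,x)^q\rangle\approx a^{\lambda(q)},\qquad S(a,q)\approx a^{\zeta(q)},\tag{1}$$

where $\langle\cdot\rangle$ is the ensemble average. A model prescribes $\lambda$, whereas a single record yields $\zeta$.

In classical cascades on $\mathbb R^d$, the two agree up to a critical order $q^*$, the positive root (if any) of $d+q\lambda'(q)-\lambda(q)$, beyond which $\zeta$ is linear:

$$\zeta(q)=d+\sup_{0<m\le1}\frac{\lambda(mq)-d}{m}=\begin{cases}\lambda(q),&0\le q\le q^*,\\ d+q\lambda'(q^*),&q>q^*.\end{cases}\tag{2}$$

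This *linearization effect* [1] was proved for Mandelbrot cascades in [2, 3], and for long records in [4]. Angeletti, Mézard, Bertin and Abry [5] explained it, for compound Poisson motion, as the glass transition of the Random Energy Model (REM). Their argument postulates that a unit record contains about $1/a$ independent samples, and they suggested that the conclusion extends to much broader classes of processes.

A natural class in which to settle this question is that of products of independent rescaled stationary fields [6, 7]. Earlier results on such products assume that distant regions are independent or nearly so [8], or that correlations decay at a summable rate in every direction [7, 9, 10]. The last three works mainly concern non-degeneracy and the ensemble exponent $\lambda$.

The present contribution computes $\zeta$ for these products, in any dimension and with no assumption on the decay of correlations. Two hypotheses are kept: the multiplier has finite moments of all real orders, and the field has no periodic component. The second holds automatically for continuous log-infinitely divisible cascades, and it cannot be dropped in general. The answer (Theorem 1) replaces the single number of independent samples by one such number for each subspace of $\mathbb R^d$. It yields Eq. (2) under weak mixing along lines, and it describes how Eq. (2) can otherwise fail. Theorem 1 concerns the cascade density. Its multifractal spectrum and the increments of the limit measure are treated, under additional hypotheses, in Theorems 2 and 3.

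The closest results are those of Bolthausen and Kistler on variants of Derrida's Generalized REM (GREM) [11]. They proved that a non-hierarchical Gaussian GREM selects a chain of subsets [12], and obtained an entropy formula with a Parisi dual on a tree of independent variables [13]. Our formula has the same shape, and Section 3.3 builds on their duality. In their models, independence between configurations is built in and a second moment computation applies. Here it is not, and the main work lies in the lower bound. We obtain it by planting a singularity, an idea that goes back to Peyrière's measure [14] and to quiet planting [15]. The analysis of the planted model is inspired by the entropy decompositions of Ledrappier and Young [16] and by Host's equidistribution theorem [17].

## 2. Stationary cascades

### 2.1. Definition of the processes

A *generator* is a standard probability space $(\Omega,P)$ with a jointly measurable, $P$-preserving action $(\tau_x)$ of $\mathbb R^d$. Let $\mathcal L$ be the space of Borel functions $\phi$ such that $\langle e^{q\phi}\rangle<\infty$ for all real $q$. The multiplier is $W=e^f$, with $f\in\mathcal L$.

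Fix a real scale ratio $b>1$ and put $\beta=\ln b$. Given independent *layers* $\omega_0,\omega_1,\dots$ of law $P$, define

$$X_n^\phi(x)=\sum_{j<n}\phi(\tau_{b^jx}\omega_j),\qquad Q_n(x)=e^{X_n^f(x)}=\prod_{j<n}W(\tau_{b^jx}\omega_j).\tag{3}$$

At scale $a=b^{-n}$ we set $T(a,x)=a^dQ_n(x)$, so that $\lambda(q)=dq-\log_b\langle W^q\rangle$. The structure function and the free energy are

$$S(a,q)=\int T(a,x)^q\,\pi_n(dx),\qquad F_n(\phi)=\frac1n\ln\int e^{X_n^\phi}\,d\pi_n.\tag{4}$$

The sampling measure $\pi_n$ is either Lebesgue measure on $[0,1]^d$, or the uniform measure on a regular grid of mesh at most $a$ that fills this cube up to $O(a)$.

We call $\phi$ *regular* if it is bounded and $|\phi\circ\tau_u-\phi|\le c|u|$ for some constant $c$. Averaging the translates of a bounded function against a smooth compactly supported density produces a regular function. Summing a geometric series gives, for regular $\phi$,

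$$|X_n^\phi(x)-X_n^\phi(y)|\le c'\,b^n|x-y|.\tag{5}$$

The choice of $\pi_n$ then affects $F_n(\phi)$ only by $O(1/n)$.

### 2.2. Invariant and periodic components

For a linear subspace $V$, let $\mathcal I_V$ be the $\sigma$-field of events invariant, up to null sets, under all $\tau_v$ with $v\in V$. Write $g_V=\langle g\mid\mathcal I_V\rangle$. By the mean ergodic theorem, these projections commute with translations and satisfy $(g_V)_U=g_{V+U}$.

The generator is *aperiodic* if there are no $v\in\mathbb R^d$, real $\alpha\ne0$ and non-zero $\gamma\in L^2(P)$ such that $\gamma\circ\tau_{tv}=e^{i\alpha t}\gamma$ for all $t$. It is *weakly mixing along every line* if, in addition, $\mathcal I_V$ is trivial for all $V\neq\{0\}$.

A *continuous cascade* is one where $\ln Q_n(x)$ is, up to a drift, a stochastic integral against Gaussian and Poisson noises on $[0,n\beta)\times E$, homogeneous in the first coordinate $s$. The kernels have the form $h(\vartheta_{e^sx}e)$, where $\vartheta$ is a measure-preserving action on a standard $\sigma$-finite space $E$. The generator is the noise restricted to $s<\beta$, with a pointwise action provided by [18]. This class contains the compound Poisson cascades and the star scale invariant cascades of [10], without the decay condition imposed there.

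**Lemma 1.** *(a) The generator of a continuous cascade is aperiodic. (b) Let $d\ge2$. An ergodic generator that is isotropic, in the sense that rotations act on $(\Omega,P)$ and conjugate $\tau_x$ into $\tau_{Rx}$, is weakly mixing along every line.*

*Proof.* (a) The space $L^2(P)$ is a Fock space over $L^2([0,\beta)\times E)$. If $\gamma\in L^2(E)$ has spectral measure $\sigma$, the vector $u(s)\gamma(e)$ has correlation

$$\int\sigma(d\xi)\int|u(s)|^2e^{ite^s\xi\cdot v}\,ds$$

at lag $tv$. This converges as $t\to\infty$, by the Riemann–Lebesgue lemma. By polarization and density, the translation operators converge weakly, and so do their tensor powers. This excludes a non-zero frequency.

(b) On functions of mean zero, the spectral projection of $\{0\}$ vanishes by ergodicity. Suppose that some proper affine subspace has a non-zero spectral projection, and take one of minimal dimension. It has uncountably many distinct rotated copies. Their projections are non-zero and, by minimality, mutually orthogonal. This contradicts the separability of $L^2(P)$. ∎

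### 2.3. Entropy constraints

For a probability density $g$ on $\Omega$, put $H(g)=\langle g\ln g\rangle$. The set of *admissible* densities is

$$\mathcal G=\{g:\ H(g_V)\le\beta\operatorname{codim}V\ \text{ for every subspace }V\}.\tag{6}$$

It is convex and closed in $L^1$. The constraint for $V=\mathbb R^d$ says that $g_{\mathbb R^d}=1$.

The intuition is the following. The $V$-invariant parts of the layers seen from a point imitate $g_V$ with probability about $e^{-nH(g_V)}$. Since they do not change along $V$, the record offers only $b^{n\operatorname{codim}V}$ trials.

When $\ln g$ is bounded, these entropies satisfy

$$H(g_V)+H(g_U)\le H(g_{V\cap U})+H(g_{V+U}).\tag{7}$$

Indeed, $H(g_{V\cap U})-H(g_V)$ is the relative entropy $D(g_{V\cap U}\|g_V)$. Restriction to $\mathcal I_U$ decreases it to $D(g_U\|g_{V+U})=H(g_U)-H(g_{V+U})$.

## 3. Scaling exponents of a single realization

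### 3.1. Variational formula

Consider a flag $\{0\}=V_0\subset V_1\subset\dots\subset V_d=\mathbb R^d$, with $\dim V_k=k$, and numbers $1=m_0\ge m_1\ge\dots\ge m_d>0$. For $\phi\in\mathcal L$, define $\phi_0=\phi$ and

$$\phi_k=\frac1{m_k}\ln\big\langle e^{m_k\phi_{k-1}}\,\big|\,\mathcal I_{V_k}\big\rangle,\qquad \mathcal P_{V,m}(\phi)=\langle\phi_d\rangle+\beta\sum_{k=1}^d\Big(\frac1{m_k}-1\Big).\tag{8}$$

By Jensen's inequality, each $\phi_k$ belongs to $\mathcal L$.

**Theorem 1.** *Assume that the generator is aperiodic, and let $\phi\in\mathcal L$. Then $\langle F_n(\phi)\rangle$ converges, and $F_n(\phi)$ converges almost surely, to*

$$F(\phi)=\sup_{g\in\mathcal G}\big[\langle g\phi\rangle-H(g)\big]=\inf_{V,m}\mathcal P_{V,m}(\phi).\tag{9}$$

*In particular, almost surely and for all real $q$,*

$$\lim_{a\to0}\frac{\ln S(a,q)}{\ln a}=\zeta(q)=dq-\frac{F(qf)}\beta.\tag{10}$$

Denote the supremum in Eq. (9) by $\mathcal E(\phi)$ and the infimum by $\mathcal P(\phi)$. The next three subsections show, for regular $\phi$, that

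$$\limsup\langle F_n(\phi)\rangle\le\mathcal P(\phi)=\mathcal E(\phi)\le\liminf\langle F_n(\phi)\rangle.$$

Appendix B removes the regularity assumption. Convexity in $q$ then gives Eq. (10) for all $q$ simultaneously.

### 3.2. Finite sample size

Use orthonormal coordinates in which $V_k$ is spanned by the first $k$ axes. Let $\Gamma_k$ be the set of points whose first $k$ coordinates vanish and whose other coordinates lie in $a\mathbb Z\cap[-2\sqrt d,2\sqrt d]$, a set of $N=O(b^n)$ values. Put

$$A_k=\Big(\sum_{x\in\Gamma_k}e^{m_kX_n^{\phi_k}(x)}\Big)^{1/m_k}.$$

By Eq. (5), $\int e^{X_n^\phi}d\pi_n\le c\,b^{-nd}A_0$. Since $m_k\le m_{k-1}$,

$$A_{k-1}^{m_k}\le\sum_{x\in\Gamma_{k-1}}e^{m_kX_n^{\phi_{k-1}}(x)}.$$

Condition each layer on $\mathcal I_{V_k}$. The term indexed by $x$ becomes $e^{m_kX_n^{\phi_k}(x)}$, which does not depend on the $k$-th coordinate. The conditional mean of $A_{k-1}^{m_k}$ is therefore at most $NA_k^{m_k}$, and Jensen's inequality gives

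$$\langle\ln A_{k-1}\rangle\le\langle\ln A_k\rangle+\frac{\ln N}{m_k}.$$

As $\langle\ln A_d\rangle=n\langle\phi_d\rangle$, we obtain $\limsup\langle F_n(\phi)\rangle\le\mathcal P_{V,m}(\phi)$.

### 3.3. Reduction to a flag

Let $\phi\in\mathcal L$, and let $g$ have finite entropy and satisfy $g_{\mathbb R^d}=1$. Writing $g_k=g_{V_k}$, we have

$$H(g_{k-1})-H(g_k)-m_k\langle g(\phi_{k-1}-\phi_k)\rangle=D\big(g_{k-1}\,\big\|\,g_ke^{m_k(\phi_{k-1}-\phi_k)}\big)\ge0.$$

Equality holds for all $k$ when $g$ is $g^\circ=\prod_ke^{m_k(\phi_{k-1}-\phi_k)}$. Divide by $m_k$ and sum over $k$. With $t_k=1/m_{k+1}-1/m_k\ge0$, this yields

$$\mathcal P_{V,m}(\phi)=\max_{g}\Big\{\langle g\phi\rangle-H(g)-\sum_{k=0}^{d-1}t_k\big[H(g_{V_k})-\beta(d-k)\big]\Big\},\tag{11}$$

the maximum being taken over such $g$. Hence $\mathcal E\le\mathcal P$.

For the converse, let $\phi$ be bounded. Every $g^\circ$ then lies in

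$$\mathcal K=\{g:\ |\ln g|\le2d\|\phi\|_\infty,\ g_{\mathbb R^d}=1\},$$

which is convex and weakly compact in $L^2$. For a finitely supported family of weights $t_V\ge0$, indexed by all subspaces, set

$$\mathcal M(g,t)=\langle g\phi\rangle-H(g)-\sum_Vt_V\big[H(g_V)-\beta\operatorname{codim}V\big].$$

Suppose first that the weights are rational, and regard $t$ as a finite list of subspaces with equal weights. Replace two incomparable members $V,U$ by $V\cap U$ and $V+U$. By Eq. (7), this does not increase $\mathcal M$. It strictly increases the sum of the squared dimensions, so finitely many replacements lead to a chain.

Complete this chain into a flag, noting that terms with $V=\mathbb R^d$ vanish on $\mathcal K$. Eq. (11) gives $\max_{\mathcal K}\mathcal M(\cdot,t)\ge\mathcal P(\phi)$. Real weights follow by continuity.

The function $\mathcal M$ is concave and weakly upper semicontinuous in $g$, and affine in $t$. The minimax theorem [19] thus provides a single $g\in\mathcal K$ with $\mathcal M(g,t)\ge\mathcal P(\phi)$ for all $t$. Large weights show that $g\in\mathcal G$, and $t=0$ gives $\langle g\phi\rangle-H(g)\ge\mathcal P(\phi)$. Hence $\mathcal E(\phi)=\mathcal P(\phi)$, and the supremum is attained at a density with bounded logarithm.

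### 3.4. Dominant contribution

Mollification preserves $\mathcal G$, since $H(g_V)$ is convex in $g$ and invariant under translations. It therefore suffices to prove $\liminf\langle F_n(\phi)\rangle\ge\langle g\phi\rangle-H(g)$ for $g\in\mathcal G$ with regular logarithm.

Let $P^x$ be the law under which the layers are independent and $\omega_j$ has density $g\circ\tau_{b^jx}$. On the first $n$ layers, its density is $G_n(x)=\exp X_n^{\ln g}(x)$. In the *planted model*, $x$ is uniform on $[0,1]^d$ and the layers have law $P^x$. Their density is then $Z_n=\int G_n(y)\,dy$. We write $\mathbb E$ for averages in this model.

**Proposition 1.** *If the generator is aperiodic and $g\in\mathcal G$ has a regular logarithm, then $K_n=\langle Z_n\ln Z_n\rangle=o(n)$.*

This is the central step, and it is proved in Appendix A.

Put $Y=\ln\int e^{X_n^\phi(y)}dy$, and let $\mu_n(dy)=G_n(y)dy/Z_n$ be the conditional law of $x$ given the first $n$ layers. By Jensen's inequality,

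$$Y\ge\ln Z_n+\int(X_n^\phi-\ln G_n)\,d\mu_n,$$

so that $\mathbb EY\ge n[\langle g\phi\rangle-H(g)]$.

Changing one layer changes $Y$ by at most $2\|\phi\|_\infty$. The bounded differences inequality [20] gives

$$\ln\big\langle e^{\theta(Y-\langle Y\rangle)}\big\rangle\le\tfrac12n\theta^2\|\phi\|_\infty^2,\qquad\theta\in\mathbb R.\tag{12}$$

By the entropy inequality, $\theta(\mathbb EY-\langle Y\rangle)$ is at most $K_n$ plus the right-hand side. Optimizing in $\theta$, we find

$$\mathbb EY-\langle Y\rangle\le\|\phi\|_\infty\sqrt{2nK_n}=o(n),$$

which is the required lower bound. Eq. (12) and the Borel–Cantelli lemma give almost sure convergence. This proves Theorem 1 for regular $\phi$.

### 3.5. Critical order and multifractal spectrum

**Corollary 1.** *Assume that the generator is aperiodic, and put $w_q=W^q/\langle W^q\rangle$.*

*(a) One has $\zeta(q)\ge\lambda(q)$, with equality if and only if $w_q\in\mathcal G$.*

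*(b) If the generator is weakly mixing along every line, the REM law (2) holds.*

*(c) If $d=1$, Eq. (2) holds with $\lambda$ replaced by $\tilde\lambda(q)=q-\big\langle\log_b\langle W^q\mid\mathcal I_{\mathbb R}\rangle\big\rangle$.*

*Proof.* We have $\langle g\,qf\rangle-H(g)=\ln\langle W^q\rangle-D(g\|w_q)$. Since $\mathcal G$ is closed in $L^1$, Pinsker's inequality gives (a). In case (b), $\phi_1$ is constant, so it is optimal to take $m_2=\dots=m_d=m_1$ in Eq. (8). In case (c), there is only one flag. ∎

The next two results are proved in Appendix C. Let $E(h)$ be the set of $x\in[0,1]^d$ such that $\ln T(a,x)/\ln a\to h$.

**Theorem 2.** *Assume that the generator is aperiodic, that $O_r=\sup_{|u|\le r}|f\circ\tau_u-f|$ is measurable, and that $\langle e^{pO_r}\rangle\to1$ as $r\to0$ for every $p$. For each $h$, the Hausdorff dimension of $E(h)$ is almost surely*

$$D(h)=\inf_q\,[d+qh-\zeta(q)]=d-\frac1\beta\min\{H(g):\ g\in\mathcal G,\ \langle gf\rangle=(d-h)\beta\}.$$

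*When there is no such $g$, the set $E(h)$ is almost surely empty.*

**Theorem 3.** *Assume that the generator is aperiodic, that $\langle W\rangle=1$, and that the limit measure $M=\lim Q_n\,dx$ is non-degenerate, in the sense that $Z=M([0,1]^d)$ has mean one. Let $I$ run over the $\lfloor b^n\rfloor^d$ grid cubes of side $a$ contained in $[0,1]^d$. If $\langle Z^q\rangle<\infty$, then*

$$\frac{\ln\big(a^d\sum_IM(I)^q\big)}{\ln a}\longrightarrow\zeta(q)\quad\text{in probability}.$$

*The same holds for all $q\ge q_0>0$ if $\langle Z^{q_0}\rangle<\infty$ and $(\zeta(q)-d)/q$ is constant on $[q_0,\infty)$.*

### 3.6. Comments on the formula

i) The exponents do not depend on the sampling mesh, provided that it is at most $a$. The observation of [5] that oversampling leaves the critical order unchanged thus holds for the whole class.

ii) In dimension one, Lemma 1(a) and Corollary 1(b) show that every ergodic continuous cascade with $f\in\mathcal L$ obeys the REM law, whatever the shape and range of its pulses. For $d\ge2$, Lemma 1(b) gives the same conclusion for every ergodic isotropic generator.

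iii) An arbitrarily small randomization of the scales makes Theorem 1 valid for *every* generator. Replace $b^j$ by $\rho_jb^j$, where the $\rho_j>0$ are i.i.d. with a law without atoms. This amounts to using the action $(\omega,\rho)\mapsto(\tau_{\rho x}\omega,\rho)$. A frequency $\alpha\neq0$ along $v$ would force $\alpha/\rho$ to lie, with positive probability, in the countable set of frequencies of the original flow. The new generator is therefore aperiodic, while the functions $\phi_k$ are unchanged.

iv) No hierarchy among directions is assumed. The flag is selected by the variational problem, and it may depend on $q$. Table 1 summarizes the correspondence with the GREM.

| Cascade | GREM |
|---|---|
| order $q$ | inverse temperature |
| position modulo $V_k$, at resolution $a$ | ancestor of a configuration |
| $a^{-\operatorname{codim}V_k}$ | number of ancestors |
| $\mathcal I_{V_k}$ | disorder shared through the ancestor |
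| $m_k$ | Parisi parameter |

*Table 1. Mapping between a stationary cascade and a GREM with $d$ levels.*

## 4. Examples

### 4.1. Successive transitions

Let $\nu$ be a finite measure on the unit sphere. Let $\Lambda$ be an infinitely divisible noise with control measure $ds\,\nu(d\theta)\,du$ on $\mathbb R_+\times S^{d-1}\times\mathbb R$, and with finite Laplace exponent $\psi$. The continuous cascade

$$\ln Q_n(x)=\Lambda\{(s,\theta,u):\ s<n\beta,\ |u-e^s\theta\cdot x|\le\tfrac12\}$$

is made of sheets whose normals are distributed according to $\nu$. Let $A$ be the least concave majorant of $j\mapsto\sup_{\dim U=j}\nu(U)$, for $0\le j\le d$, and let $s_1\ge\dots\ge s_d$ be its slopes. Then

$$\zeta(q)=\sum_{j=1}^d\zeta_{s_j}(q),\tag{13}$$

where $\zeta_s$ is the one-dimensional REM law (2) associated with $q-s\psi(q)$.

To prove this, observe that $V$ leaves invariant the part of the noise with $\theta\in V^\perp$. The remaining part is independent of it, and mixing along almost every $v\in V$. The first part therefore generates $\mathcal I_V$. With $U_j=V_{d-j}^\perp$ and $m_j'=m_{d-j+1}$, Eq. (8) becomes

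$$\frac{\mathcal P_{V,m}(qf)}\beta+d=\sum_{j=1}^d\frac{1+[\nu(U_j)-\nu(U_{j-1})]\,\psi(m_j'q)}{m_j'}.$$

The ratio $\psi(m_j'q)/m_j'$ is non-decreasing in $j$. Summation by parts thus bounds the right-hand side from below by $\sum_j[1+s_j\psi(m'_jq)]/m'_j$. The separate minimizers of these $d$ terms are correctly ordered, and change only at the vertices of $A$.

To approach the bound, choose at each vertex $j$ a subspace $U_j$ with $\nu(U_j)$ close to $A(j)$. These subspaces are nested. Otherwise the inequality $\nu(U\cap U')+\nu(U+U')\ge\nu(U)+\nu(U')$ would contradict the strict decrease of the slope at a vertex. This proves Eq. (13).

In the lognormal case $\psi(q)=q(q-1)/2$, there is a transition at each order $\sqrt{2/s_j}$. The REM law then holds if and only if

$$\nu(U)\le\frac{\dim U}{d}\,\nu(S^{d-1})\quad\text{for every subspace }U.$$

For instance, three directions in the plane with weights $(2c,2c,2c)$ give a single transition. Weights $(4c,c,c)$ give the same $\lambda$, but two transitions.

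### 4.2. Absence of a single critical order

In the plane, let $A(x_1)$ and $B(x_1,x_2)$ be independent mixing fields with values in $\{0,1\}$ and means $b^{-6/5}$ and $b^{-9/5}$. Take $W=\max(1,bA,2bB)$. The only line $V$ with non-trivial $\mathcal I_V$ is the $x_2$-axis, for which $\mathcal I_V$ is generated by the field $A$.

For small $q$, the density $w_q$ is admissible. Under $w_2$, the probability of $A=1$ tends to one as $b\to\infty$, so that $H((w_2)_V)\sim6\beta/5$. Hence $w_2\notin\mathcal G$ when $b$ is large. Finally, as $q\to\infty$ with $b$ fixed, $w_q$ tends to $B/\langle B\rangle$. Then $H(w_q)\to9\beta/5<2\beta$ and $H((w_q)_V)\to0$.

By Corollary 1(a), $\zeta(q)=\lambda(q)$ for small $q$ and for all large $q$, but $\zeta(2)>\lambda(2)$.

### 4.3. Periodic generators

Aperiodicity cannot be removed from Theorem 1. Take $d=1$, an integer $b$, the rotation flow on $\mathbb R/\mathbb Z$, and $f(\omega)=\cos2\pi\omega$. Since $H(w_q)\to\infty$, Eq. (9) would predict a linear branch, on which the Gibbs measure proportional to $Q_n^q\,dx$ has entropy $o(n)$ at resolution $b^{-n}$.

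However, two sibling $b$-adic intervals of generation $j$ differ by a translation that leaves all layers $i\ge j$ unchanged. By Eq. (5), their Gibbs masses differ by a factor at most $e^{c|q|}$. The entropy therefore grows linearly in $n$ for every $q$.

## 5. Discussion and conclusion

For cascades with an aperiodic generator and a multiplier with finite moments of all real orders, the exponents seen on one realization depend only on the conditional laws of the multiplier given the invariant $\sigma$-fields. Rates of decorrelation play no part. Counting independent samples, as proposed in [5], gives the exact answer, provided that the count is made modulo every subspace. A single count suffices for ergodic time series and for ergodic isotropic fields. For fields with preferred directions, $\zeta$ can depart from $\lambda$ well before it becomes linear.

Three questions are left open. We have no formula for periodic generators with a fixed scale ratio. Theorem 3 does not decide when the limit measure is non-degenerate, and does not treat all the orders at which its moments diverge. Finally, Eq. (9) suggests that the participation ratios studied in [5] acquire a hierarchical structure when several $m_k$ differ, but this lies beyond the exponential accuracy of our method.

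## Appendix A. Planted singularities

Fix a density $g$ with regular logarithm. For a subspace $V$ of dimension $k$, let $B_R$ be its open ball of radius $R$, equipped with Lebesgue measure on $V$. Let $E^0$ denote the average under $P^0$, and put

$$L_n(R)=E^0\ln\int_{B_R}G_n,\qquad\Delta_V=\sup_{U\subset V}\big[H(g_U)-\beta(k-\dim U)\big].$$

We prove by induction on $k$ that

$$\limsup_n L_n(R)/n\le\Delta_V\quad\text{for all }R.\tag{A.1}$$

For $k=0$, we have $L_n=nH(g)=n\Delta_V$. From now on $k\ge1$.

### A.1. The planted model on a cube

Let $C\subset V$ be a cube of side $s$. Draw $x$ uniformly in $C$, and the layers from $P^x$. Let $\mathcal D_n=\sigma(\omega_j:j<n)$, and let $\mu_n$ be the conditional law of $x$ given $\mathcal D_n$, for $n\le\infty$. By martingale convergence, $\mu_n\to\mu_\infty$ weakly, almost surely.

Put $K_n(C)=\mathbb E\ln\big(|C|^{-1}\int_CG_n\big)$. The mutual information between $x$ and the layers is

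$$I(x;\mathcal D_n)=nH(g)-K_n(C).$$

By stationarity, translating $C$ by any vector of $\mathbb R^d$ changes neither quantity. Moreover, $K_n(C)+\ln|C|$ is the average over $x$ of $E^0\ln\int_{C-x}G_n$. Therefore

$$K_n(C)\le L_n(\operatorname{diam}C)-\ln|C|.\tag{A.2}$$

For the same reason, if $x+B_R\subset C$ with probability at least $1-\varepsilon$, then

$$L_n(R)\le K_n(C)+2\varepsilon n\|\ln g\|_\infty+O(1).\tag{A.3}$$

Proposition 1 follows from Eqs. (A.1) and (A.2), since $K_n\ge0$ and $\Delta_{\mathbb R^d}=0$ for $g\in\mathcal G$.

Let $C_j$ be the dyadic subcube of $C$ that contains $x$ and has side in $(sb^{-j}/2,\,sb^{-j}]$. By Eq. (5), $G_n$ varies by a bounded factor on $C_n$, so that $I(x;\mathcal D_n\mid C_n)=O(1)$. Writing $\operatorname{Ent}$ for Shannon entropy, we get

$$\operatorname{Ent}(C_n\mid\mathcal D_n)=n\,[k\beta-H(g)]+K_n(C)+O(1).\tag{A.4}$$

We shall use the following *self-similarity*. Given $C_j$, the pair $(b^jx,(\omega_{j+i})_{i\ge0})$ is the planted model on $b^jC_j$. This cube is a translate of a cube $C'\subset C$ of side larger than $s/2$. The model on $C'$ is the model on $C$ conditioned on $x\in C'$, an event of probability at least $2^{-k}$.

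For a hyperplane $U$ of $V$, let $U^r$ be its open $r$-neighbourhood. We say that $U$ is *pinned* if, for some $R$, the event

$$\inf_{r>0}\ \liminf_n\ \frac{\int_{B_R\cap U^r}G_n}{\int_{B_R}G_n}>0\tag{A.5}$$

has positive $P^0$-probability. Changing finitely many layers changes the ratio by a bounded factor. The event is thus a tail event, and its probability is then one.

### A.2. First case: some hyperplane is pinned

Let $U$ be pinned, with radius $R$, and let $\varepsilon>0$. Take a cube $C$ with a face parallel to $U$, so large that $x+B_R\subset C$ with probability at least $1-\varepsilon$.

Almost surely $x$ is in the support of $\mu_\infty$, so that $\liminf\mu_n(x+B_R)>0$. Eq. (A.5) and the portmanteau theorem for closed slabs then give $\mu_\infty(x+U)>0$ with probability at least $1-\varepsilon$.

Write $x=(w,y)$, where $y$ is the coordinate normal to $U$. There is an $N$ such that, with probability at least $1-2\varepsilon$, $y$ is an atom of mass at least $1/N$ of its conditional law given $\mathcal D_\infty$.

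Given $\ell$, cut the range of $y$ into intervals of length about $sb^{-\ell}$. By martingale convergence, there is $\ell'\ge\ell$ such that, with probability at least $1-3\varepsilon$, the interval containing $y$ has conditional probability at least $1/(2N)$ given $\mathcal D_{\ell'}$. There are at most $2N$ such intervals. In the model on any of the cubes $C'$, this list misses $y$ with probability at most $3\cdot2^k\varepsilon$.

Consider the model on $b^jC_j$, with its layers renumbered from zero. Let $(\bar w,\bar y)$ label the cell $b^jC_{j+\ell}$. Fano's inequality gives

$$\operatorname{Ent}(\bar y\mid\mathcal D_{\ell'})\le3\cdot2^k\varepsilon\beta\ell+O(1),$$

where $O(1)$ does not depend on $j$ or $\ell$. Next, Eq. (5) and the chain rule give

$$I(\bar w;\mathcal D_\ell\mid\bar y)\ge I(x;\mathcal D_\ell\mid\bar y)-O(1)\ge I(x;\mathcal D_\ell\mid y)-O(1).$$

Given $y$, the point $x$ is uniform on a translate of a cube of $U$. By the induction hypothesis and Eq. (A.2), the last expression is at least $\ell[H(g)-\Delta_U]-o(\ell)$, uniformly in $j$. Since $\operatorname{Ent}(\bar w\mid\bar y)=(k-1)\beta\ell+O(1)$, we find, in the original model,

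$$\operatorname{Ent}(C_{j+\ell}\mid C_j,\mathcal D_{j+\ell'})\le\ell\big[(k-1)\beta-H(g)+\Delta_U+3\cdot2^k\varepsilon\beta\big]+o(\ell).$$

Sum over the multiples $j$ of $\ell$ with $j+\ell'\le n$. The remaining scales contribute $O(\ell')$ to $\operatorname{Ent}(C_n\mid\mathcal D_n)$. Compare with Eq. (A.4), and let $n\to\infty$, then $\ell\to\infty$:

$$\limsup_nK_n(C)/n\le\Delta_U-\beta+3\cdot2^k\varepsilon\beta.$$

Now $\Delta_U-\beta\le\Delta_V$, and the bound holds for all large enough cubes. Eq. (A.3) therefore yields Eq. (A.1).

### A.3. Second case: no hyperplane is pinned

Let $C$ be any cube. We show in three steps that $K_n(C)/n\to H(g_V)$. Since $H(g_V)\le\Delta_V$, Eq. (A.3) again yields Eq. (A.1).

**Step 1: the position is uncertain at every scale and in every direction.** For each hyperplane $U$, we have $\mu_\infty(x+U)=0$ almost surely. Indeed, only countably many translates of $U$ have positive mass, and $x$ has conditional law $\mu_\infty$. If the claim failed, then with positive probability $x$ would be an interior point of $C$ lying in the support of the restriction of $\mu_\infty$ to $x+U$. For some rational $R$, with positive probability, we would have $x+B_R\subset C$ and $\mu_\infty(x+B_R\cap U)>0$. The portmanteau theorem for open sets would then give Eq. (A.5).

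Let $x'$ be a second, conditionally independent sample of $\mu_\infty$, and let

$$\Theta=\{\theta\in V:\ 1/b\le|\theta|\operatorname{diam}C\le1\}.$$

By the claim and the compactness of $\Theta$,

$$p(\eta)=\sup_{\theta\in\Theta}\mathbb P\big(|\theta\cdot(x-x')|\le\eta\big)\longrightarrow0\quad\text{as }\eta\to0.$$

Let $\mathcal B$ be the set of pairs satisfying this inequality for a given $\theta$. In the model on $C'$, its probability is at most

$$2^k\,\mathbb E\,\frac{\mu_\infty^{\otimes2}(\mathcal B\cap C'^2)}{\mu_\infty(C')}\le2^k\,\mathbb E\sqrt{\mu_\infty^{\otimes2}(\mathcal B)}\le2^k\sqrt{p(\eta)}.$$

Let $x^{(j)}$ be a second sample of the law of $x$ given $(\mathcal D_\infty,C_j)$. By Eq. (5), forgetting the first $j$ layers changes this law by a bounded density. Self-similarity thus gives, uniformly in $j$ and in $\theta\in\Theta$,

$$\mathbb P\big(|b^j\theta\cdot(x-x^{(j)})|\le\eta\big)\le c\sqrt{p(\eta)}.\tag{A.6}$$

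**Step 2: only countably many frequencies can be predicted.** For $\xi\in V$ and $n\ge\ell$, put

$$u_{n,\ell}(\xi)=\mathbb E\big[e^{ib^n\xi\cdot x}\,\big|\,\mathcal D_\infty,C_{n-\ell}\big].$$

The size of the cell gives

$$\big|u_{n,\ell}(\xi')-e^{ib^n(\xi'-\xi)\cdot x}u_{n,\ell}(\xi)\big|\le b^\ell|\xi'-\xi|\operatorname{diam}C.\tag{A.7}$$

For $\ell\le\ell'$ the $\sigma$-fields are nested, so that, in $L^2$ norm,

$$\|u_{n,\ell}(\xi)-u_{n,\ell'}(\xi)\|^2=\|u_{n,\ell}(\xi)\|^2-\|u_{n,\ell'}(\xi)\|^2.\tag{A.8}$$

By Eq. (A.7) and the Arzelà–Ascoli theorem, any sequence $n\to\infty$ has a subsequence along which $\|u_{n,\ell}(\xi)\|^2\to A_\ell(\xi)$ for all $\ell$ and $\xi$. The limits decrease to some $A_\infty(\xi)$. We claim that $\{A_\infty>0\}$ is countable.

Fix $\delta>0$. Choose $\eta>0$ so that the bound in Eq. (A.6) is at most $\delta/2$, then $\kappa\in(0,1)$ with $36\kappa^2<\eta^2\delta/8$. The set $\{A_\infty\ge\delta\}$ is the union over $\ell$ of

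$$\mathcal S_\ell=\{\xi:\ A_\infty(\xi)\ge\delta,\ A_\ell(\xi)-A_\infty(\xi)\le\kappa^2\}.$$

Suppose that two distinct points $\xi,\xi'\in\mathcal S_\ell$ satisfy $b^\ell|\xi'-\xi|\operatorname{diam}C\le\kappa$. Choose $\ell'\ge\ell$ with $\theta=b^{\ell'}(\xi'-\xi)\in\Theta$, and put $j=n-\ell'$. Eqs. (A.7) and (A.8) give, along the subsequence,

$$\big\|u_{n,\ell'}(\xi')-e^{ib^j\theta\cdot x}u_{n,\ell'}(\xi)\big\|\le3\kappa+o(1).$$

The same holds with $x^{(j)}$ in place of $x$, because $u_{n,\ell'}$ is a function of $(\mathcal D_\infty,C_j)$. Hence

$$\big\|\big(e^{ib^j\theta\cdot x}-e^{ib^j\theta\cdot x^{(j)}}\big)u_{n,\ell'}(\xi)\big\|^2\le36\kappa^2+o(1).$$

The two phases differ by at most one. Outside the event in Eq. (A.6), the first factor therefore has modulus at least $\eta/2$. Since $|u_{n,\ell'}|\le1$, the left-hand side is at least $\frac{\eta^2}4(\delta-\frac\delta2)-o(1)$, a contradiction. Each $\mathcal S_\ell$ is thus discrete, which proves the claim.

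By Jensen's inequality, $\mathbb E|\hat\mu_n(b^n\xi)|^2\le\|u_{n,\ell}(\xi)\|^2$. Let $n\to\infty$ along the subsequence, then $\ell\to\infty$. For every finite measure $\sigma$ without atoms, dominated convergence gives

$$\int\mathbb E|\hat\mu_n(b^n\xi)|^2\,\sigma(d\xi)\longrightarrow0.\tag{A.9}$$

Since the initial sequence was arbitrary, this holds as $n\to\infty$.

**Step 3: the law of the next layer.** Given $\mathcal D_n$, the layer $\omega_n$ has density $R_n=\int g\circ\tau_{b^ny}\,\mu_n(dy)$. The chain rule gives

$$K_{n+1}(C)-K_n(C)=\mathbb E\,H(R_n).$$

Let $\sigma$ be the spectral measure of $g-g_V$ for the action of $V$. It has no atom at zero, by the definition of $g_V$, and none elsewhere, by aperiodicity. Moreover,

$$\big\langle(R_n-g_V)^2\big\rangle=\int|\hat\mu_n(b^n\xi)|^2\,\sigma(d\xi),$$

whose mean tends to zero by Eq. (A.9). All these densities are uniformly bounded above and below. Hence $\mathbb EH(R_n)\to H(g_V)$, which completes the induction. ∎

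## Appendix B. Multipliers without regularity

Let $\phi\in\mathcal L$. Truncation and mollification give regular functions $\chi_l$ such that $\langle e^{p|\phi-\chi_l|}\rangle\to1$ for every $p$.

Let $\Psi$ be a convex functional on $\mathcal L$ satisfying $\langle\chi\rangle\le\Psi(\chi)\le\ln\langle e^\chi\rangle$ for all $\chi$. For $0<\theta<1$, convexity gives

$$\Psi(\phi)-\Psi(\chi_l)\le\theta\Big[\ln\big\langle e^{\chi_l+(\phi-\chi_l)/\theta}\big\rangle-\langle\chi_l\rangle\Big],\tag{B.1}$$

and the same inequality with $\phi$ and $\chi_l$ exchanged. Letting $l\to\infty$ and then $\theta\to0$ shows that $\Psi(\chi_l)\to\Psi(\phi)$, uniformly over all such $\Psi$.

This applies to $\mathcal E$, to $\langle F_n\rangle$, and to $\phi\mapsto\langle\phi_d\rangle$, which is convex by Eq. (11). Eq. (9) and the convergence of $\langle F_n(\phi)\rangle$ therefore extend to $\mathcal L$.

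The random functional $F_n$ is also convex, and for each $\chi\in\mathcal L$, almost surely,

$$\langle\chi\rangle\le\liminf F_n(\chi)\le\limsup F_n(\chi)\le\ln\langle e^\chi\rangle.$$

The upper bound follows from Markov's inequality and the Borel–Cantelli lemma. For the lower bound, Jensen's inequality gives $nF_n(\chi)\ge\int X_n^\chi d\pi_n$, a sum of $n$ independent variables with mean $\langle\chi\rangle$ and bounded fourth moments. Thus Eq. (B.1) holds almost surely for $F_n$, up to $o(1)$, and almost sure convergence extends as well. ∎

## Appendix C. Multifractal spectrum and increments

### C.1. Proof of Theorem 2

Write $X_n=X_n^f$, $\alpha=(d-h)\beta$ and $\Phi(q)=F(qf)$, and put

$$J(\alpha)=\min\{H(g):\ g\in\mathcal G,\ \langle gf\rangle=\alpha\}.$$

The set $\mathcal G$ has bounded entropy, so it is weakly compact in $L^1$ and $g\mapsto\langle gf\rangle$ is continuous on it. Hence $J$ is continuous and strictly convex on its domain, a compact interval. By Theorem 1, $\Phi$ is its Legendre transform, and is therefore differentiable. The two expressions for $D(h)$ agree by duality.

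We first control oscillations. Let $r_{j,n}$ be bounded deterministic radii such that, for each $r>0$, only $o(n)$ indices $j<n$ have $r_{j,n}>r$. Then, almost surely,

$$\sup_{x\in[0,1]^d}\sum_{j<n}O_{r_{j,n}}(\tau_{b^jx}\omega_j)=o(n).\tag{C.1}$$

To see this, replace $x$ by a point of a $b^{-n}$-net. This adds $b^{j-n}$ to the radii and costs a factor two. Every $O_r$ lies in $\mathcal L$, by covering a ball with small balls. At each net point, the sum therefore has exponential moment $e^{o(n)}$ at every order $p$. A union bound over $O(b^{nd})$ points, with $p$ arbitrarily large, gives Eq. (C.1). The same argument shows that $o(n)$ prescribed layers contribute $o(n)$ to $X_n$, uniformly in $x$.

*Upper bound.* By Theorem 1 and Eq. (C.1), the number of grid cubes of side $b^{-n}$ containing a point with $|X_n/n-\alpha|\le\varepsilon$ is at most

$$\exp n\big[d\beta+\Phi(q)-q\alpha+|q|\varepsilon+o(1)\big].$$

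This gives $\dim E(h)\le d-J(\alpha)/\beta$, and shows that $E(h)$ is empty when $J(\alpha)=\infty$.

*Lower bound.* Choose a corner $y$ among those of the $\lfloor b^k\rfloor^d$ grid cubes of side $b^{-k}$, one corner per cube, with probability $p_y$ proportional to $e^{qX_k(y)}$. The convex functions $\langle F_k(qf)\rangle$ converge to $\Phi$, hence so do their derivatives. The means of $X_k(y)/k$ and $-(\ln p_y)/k$ thus tend to $\Phi'(q)$ and $d\beta-J(\Phi'(q))$. By a diagonal choice $q=q_k$, we can make them tend to $\alpha$ and $d\beta-J(\alpha)$. The second moments of $X_k(y)$ and $\ln p_y$ are $O(k^2)$, uniformly in $q$, because there are only $e^{O(k)}$ corners.

Put $n_k=1+\dots+k$ and $I_0=[0,1]^d$. Given a cube $I_{k-1}$ of side $b^{-n_{k-1}}$, choose a subcube $I_k$ by this rule, after rescaling, using the layers $n_{k-1}\le j<n_k$. These layers are stationary and independent of the past, so the successive pairs $(X_k(y),\ln p_y)$ are independent.

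Given the layers, this procedure defines a measure $\varrho$ on nested sequences of cubes. By Kolmogorov's strong law, almost surely and for $\varrho$-almost every sequence, the block sums add up to $(\alpha+o(1))n_k$ and

$$-\ln\varrho(I_k)=(d\beta-J(\alpha)+o(1))\,n_k.$$

By Eq. (C.1) and the remark following it, the limit point belongs to $E(h)$. Since $n_{k+1}/n_k\to1$, the mass distribution principle gives $\dim E(h)\ge d-J(\alpha)/\beta$. ∎

### C.2. Proof of Theorem 3

Conditionally on the first $n$ layers, $L^1$ martingale convergence gives $M=Q_nM'$, where $M'$ is the limit measure built from the remaining layers. Each $Z_I=a^{-d}M'(I)$ has the law of $Z$. The event $Z>0$ is a tail event, so it has probability one.

Given $p\ge1$, take a regular $\chi$ with $\langle e^{p|f-\chi|}\rangle\le2$. Let $x_I$ be a corner of $I$. By Jensen's inequality, the variables

$$e^{X_n^{f-\chi}(x_I)}\qquad\text{and}\qquad\frac1{M'(I)}\int_Ie^{X_n^{f-\chi}}dM'$$

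have moments of orders $\pm p$ at most $2^n$. By a union bound, their logarithms are eventually at most $(d\beta+1)n/p$ in absolute value, for all $I$. Since $p$ is arbitrary, Eq. (5) gives, almost surely and uniformly in $I$,

$$M(I)=T(a,x_I)\,Z_I\,e^{o(n)}.$$

Consequently,

$$\sum_IM(I)^q=e^{o(n)}\,Y_n\sum_IT(a,x_I)^q,$$

where $Y_n$ is a convex combination of the $Z_I^q$, with weights independent of them. We have $\langle Y_n\rangle=\langle Z^q\rangle$, and Markov's inequality gives $P(Y_n<\delta/2)\le2P(Z^q<\delta)$. Thus $Y_n$ is bounded away from zero in probability, and is tight when $\langle Z^q\rangle<\infty$. The first assertion follows from Theorem 1.

For the second assertion, the lower bound on the sum is unchanged, and the upper bound follows from $\sum_IM(I)^q\le\big(\sum_IM(I)^{q_0}\big)^{q/q_0}$. ∎
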